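# A Short Derivation of the Natural Gradient for Gaussian Distributions under One Linear Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolution strategy that resamples infeasible points draws its candidates from a truncated Gaussian distribution. For a single linear constraint, Akimoto and Shirakawa (2014) stated the natural gradient of the log-likelihood of this distribution in closed form and omitted the proof. We give a short, self-contained proof for every dimension, mean parameter, positive definite covariance parameter and half-space. The Fisher information matrix is never written down. Testing the equation that defines the natural gradient against five kinds of polynomials gives the entries directly, apart from one $2\times2$ linear system. The formula for the mean is confirmed as printed. The formula for the covariance needs two sign corrections, without which it is false in every dimension $d\geqslant2$. The convergence theorem for the infinite-population model on the spherical problem, with the constraint boundary through the origin, remains valid, and we include its proof.

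## 1 Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) [11, 12] searches $\mathbb R^d$ by sampling from a Gaussian distribution and moving its mean $m$ and covariance matrix $C$ towards the better samples. Its rank-$\mu$ update is a natural gradient step [2, 9], and thus an instance of information-geometric optimization (IGO) [15]. When infeasible points are resampled, the search distribution is a Gaussian conditioned on the feasible set, and its natural gradient changes. Akimoto and Shirakawa [4, Theorem 1] stated this natural gradient for a half-space. They left out the proof for lack of space, and we know of no published one.

The known derivations for the unconstrained case rely on properties that truncation destroys. The proof in [2] starts from the block diagonal Fisher information matrix and inverts the blocks for $m$ and $C$ by matrix calculus. After truncation these blocks are coupled. The derivation in [9] uses local coordinates in which the Fisher information matrix is the identity, and after truncation it is no longer the identity in those coordinates. In the expectation parameters of an exponential family the natural gradient is immediate [3, 15]. To return to $(m,C)$, however, one must then differentiate the truncated moments and invert their Jacobian, which is the original difficulty in another form.

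In this paper we solve for the natural gradient by comparing coefficients of a quadratic polynomial. The computation uses only independence, symmetry and the second and fourth moments of $\mathcal N(0,1)$. It does not need the unconstrained formula, a block inversion formula, or derivatives of truncated moments. It also shows that two signs in [4, Eq. (9)] are wrong. We prove the theorem in its full generality with these signs corrected, and we give a counterexample to the printed version.

The ingredients are known, and our contribution is to combine them. Standardizing the coordinates at the current parameter is the idea of [9]. That resampling affects only the coordinate normal to the boundary is used in [5, 6]. The description of a natural gradient by the normal equations of a regression appears in [13, 16], and its pointwise form below is the reproducing property of the Christoffel–Darboux kernel [14]. Truncation in one coordinate is also classical in statistics. Cohen [7] and Hall [10] obtain asymptotic covariances of maximum likelihood estimators, that is, inverse information matrices, in one and two dimensions. Cohen [8] derives the estimators in any dimension.

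Section 2 recalls the definitions. Section 3 states and proves the formula and discusses the signs. Section 4 treats the spherical problem, and Section 5 concludes.

*Notation.* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_F$ for the Frobenius norm, $I$ for the identity matrix and $e_1$ for the first coordinate vector. The vector $\mathrm{vech}(C)$ lists the entries of a symmetric matrix $C$ on and below the diagonal. A *quadratic* is a real polynomial of degree at most two.

## 2 IGO Framework with Resampling

**Formulation.** Let the feasible set $\mathrm X\subseteq\mathbb R^d$ be measurable with positive Lebesgue measure. Let $\theta=[m^{\mathrm T},\mathrm{vech}(C)^{\mathrm T}]^{\mathrm T}$ with $C$ symmetric positive definite, and let $P_\theta=\mathcal N(m,C)$. Its log-likelihood is

$$l(\theta;x)=-\tfrac12(x-m)^{\mathrm T}C^{-1}(x-m)-\tfrac12\ln\det(2\pi C).$$

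Resampling produces the distribution $\bar P_\theta=P_\theta(\,\cdot\mid\mathrm X)$, whose log-likelihood at $x\in\mathrm X$ is $\bar l(\theta;x)=l(\theta;x)-\ln P_\theta(\mathrm X)$.

**Natural Gradient.** With $\nabla$ the gradient in $\theta$, the Fisher information matrix and the natural gradient of the log-likelihood are

$$F=\int_{\mathrm X}\nabla\bar l(\theta;x)\,\nabla\bar l(\theta;x)^{\mathrm T}\,\bar P_\theta(\mathrm dx),\qquad \tilde\nabla\bar l(\theta;x)=F^{-1}\nabla\bar l(\theta;x).$$

We write $\tilde\nabla\bar l(\theta;x)=[\delta m(x)^{\mathrm T},\mathrm{vech}(\delta C(x))^{\mathrm T}]^{\mathrm T}$ with $\delta C(x)$ symmetric.

**Infinite-Population Update.** Given a weight function $W$ and learning rates $\eta^t>0$, the IGO iteration is

$$m^{t+1}=m^t+\eta^t\,\overline{\delta m},\qquad C^{t+1}=C^t+\eta^t\,\overline{\delta C},\tag{1}$$

where $\overline{\delta m}$ and $\overline{\delta C}$ are the expectations of $W(x)\delta m(x)$ and $W(x)\delta C(x)$ under $\bar P_\theta$ at $\theta=\theta^t$.

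## 3 Natural Gradient under a Linear Constraint

The formula is expressed through the moments of a one-dimensional truncated normal variable. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 1** ([4, Proposition 1])**.** *Let $N_\beta$ be a standard normal variable conditioned to be at least $\beta$, and let $\mu_k=\mathbb E[N_\beta^k]$. Then*

$$\mu_1=\frac{\varphi(\beta)}{1-\Phi(\beta)},\quad \mu_2=\beta\mu_1+1,\quad \mu_3=(\beta^2+2)\mu_1,\quad \mu_4=(\beta^3+3\beta)\mu_1+3.$$

*Proof.* The identity $r\varphi(r)=-\varphi'(r)$ gives $\mu_1$. Integration by parts then gives $\mu_k=\beta^{k-1}\mu_1+(k-1)\mu_{k-2}$ for $k\geqslant2$. ∎

Put

$$\tau_1=\mu_2-\mu_1^2,\qquad\tau_2=\mu_3-\mu_1\mu_2,\qquad\tau_3=\mu_4-\mu_2^2,\qquad D=\tau_1\tau_3-\tau_2^2 .$$

These are the entries and the determinant of the covariance matrix of $(N_\beta,N_\beta^2)$. No nontrivial linear combination of these two variables is constant, so $\tau_1>0$ and $D>0$.

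**Theorem 1** ([4, Theorem 1], with two signs corrected)**.** *Let $\mathrm X=\{x\in\mathbb R^d\mid\langle x,v\rangle\geqslant\alpha\}$ for a unit vector $v$ and $\alpha\in\mathbb R$. Let $u=v/\|C^{1/2}v\|$ and $\beta=(\alpha-\langle v,m\rangle)/\|C^{1/2}v\|$. For $x\in\mathrm X$ put $y=x-m$ and $\xi=\langle u,y\rangle$. Then*

$$\delta m(x)=\frac{\mu_2-\mu_1\xi}{\tau_1}\,y+\left[-\Big(\frac{\tau_2}{D}-\frac{\mu_1}{\tau_1}\Big)\xi^2+\Big(\frac{\tau_3}{D}-\frac{\mu_2}{\tau_1}\Big)\xi-\frac{\tau_3\mu_1-\tau_2\mu_2}{D}\right]Cu,\tag{2}$$

$$\begin{aligned}\delta C(x)={}&yy^{\mathrm T}-C+\frac{(1-\tau_1)\xi-\mu_1}{\tau_1}\,(yu^{\mathrm T}C+Cuy^{\mathrm T})\\&+\left[\Big(2\,\frac{\tau_2\mu_1-\tau_1\mu_2}{D}+1\Big)+\Big(\frac{2\tau_1}{D}-\frac2{\tau_1}+1\Big)\xi^2-2\Big(\frac{\tau_2}{D}-\frac{\mu_1}{\tau_1}\Big)\xi\right]Cuu^{\mathrm T}C.\end{aligned}\tag{3}$$

We first restate the definition of the natural gradient in terms of polynomials. This step applies to any feasible set of positive measure. Fix a square matrix $A$ with $AA^{\mathrm T}=C$. Let $z=A^{-1}(x-m)$, and let $Z$ be the image of a sample from $\bar P_\theta$ under the same map. Call a quadratic $q$ *centered* if $\mathbb E[q(Z)]=0$.

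Every direction $h$ in the parameter space has components $(Aa,\,ABA^{\mathrm T})$ for a unique vector $a$ and symmetric matrix $B$. We associate with it the quadratic

$$s_h(z)=\langle a,z\rangle+\tfrac12z^{\mathrm T}Bz .$$

**Lemma 1.** *The matrix $F$ is positive definite, and $h=\tilde\nabla\bar l(\theta;x)$ satisfies*

$$\mathbb E[q(Z)\,s_h(Z)]=q(z)\qquad\text{for every centered quadratic }q.\tag{4}$$

*Proof.* The derivative of $C^{-1}$ along $\dot C$ is $-C^{-1}\dot CC^{-1}$. Hence the derivative of $l(\theta;x)$ along any direction $k$ is $s_k(z)$ plus a term free of $x$. The derivative of $\ln P_\theta(\mathrm X)$ is the $\bar P_\theta$-expectation of the same quantity, where Gaussian decay justifies differentiating under the integral. Therefore

$$\langle k,\nabla\bar l(\theta;x)\rangle=q_k(z),\qquad\text{where } q_k=s_k-\mathbb E[s_k(Z)].$$

The map $k\mapsto q_k$ is a linear bijection onto the centered quadratics. Since $Z$ has a density, $k^{\mathrm T}Fk=\mathbb E[q_k(Z)^2]>0$ for $k\ne0$. Finally, $Fh=\nabla\bar l(\theta;x)$ gives

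$$q_k(z)=k^{\mathrm T}Fh=\mathbb E[q_k(Z)q_h(Z)]=\mathbb E[q_k(Z)s_h(Z)].\qquad∎$$

*Proof of Theorem 1.* Take $A=C^{1/2}Q$, where $Q$ is an orthogonal matrix whose first column is the unit vector $C^{1/2}u$. Then $Ae_1=Cu$ and $z_1=\xi$, and the constraint becomes $z_1\geqslant\beta$. So the coordinates of $Z$ are independent, $Z_1$ is distributed as $N_\beta$, and $Z_2,\dots,Z_d$ are standard normal.

Write $\delta m(x)=Aa$ and $\delta C(x)=ABA^{\mathrm T}$. For $i,j\geqslant2$, five choices of $q$ in (4) give the following equations.

$$\begin{array}{l|rcl}
q(Z)&\mathbb E[q(Z)s_h(Z)]&=&q(z)\\\hline
Z_iZ_j-I_{ij}&B_{ij}&=&z_iz_j-I_{ij}\\
(Z_1-\mu_1)Z_i&\tau_1B_{1i}&=&(\xi-\mu_1)z_i\\
Z_i&a_i+\mu_1B_{1i}&=&z_i\\
Z_1-\mu_1&\tau_1a_1+\tfrac12\tau_2B_{11}&=&\xi-\mu_1\\
Z_1^2-\mu_2&\tau_2a_1+\tfrac12\tau_3B_{11}&=&\xi^2-\mu_2
\end{array}$$

To check the left-hand sides, note that a monomial of $s_h$ contributes nothing if it shares no variable with $q$, or if its product with $q$ is odd in one of $Z_2,\dots,Z_d$. In the first row this leaves $B_{ij}Z_iZ_j$ if $i\ne j$. If $i=j$ it leaves $\frac12B_{ii}Z_i^2$, and $\mathbb E[Z_i^4-Z_i^2]=2$. In the next two rows it leaves $(a_i+B_{1i}Z_1)Z_i$. In the last two it leaves $a_1Z_1+\frac12B_{11}Z_1^2$.

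The second and third rows give $B_{1i}=\rho z_i$ and $a_i=\gamma z_i$, where

$$\rho=\frac{\xi-\mu_1}{\tau_1},\qquad\gamma=1-\mu_1\rho=\frac{\mu_2-\mu_1\xi}{\tau_1}.\tag{5}$$

The last two rows give

$$a_1=\frac{\tau_3(\xi-\mu_1)-\tau_2(\xi^2-\mu_2)}{D},\qquad B_{11}=2\,\frac{\tau_1(\xi^2-\mu_2)-\tau_2(\xi-\mu_1)}{D}.\tag{6}$$

All entries of $a$ and $B$ are now known, and they can be collected as

$$\begin{aligned}a&=\gamma z+(a_1-\gamma\xi)\,e_1,\\B&=zz^{\mathrm T}-I+(\rho-\xi)(ze_1^{\mathrm T}+e_1z^{\mathrm T})+(B_{11}+1+\xi^2-2\rho\xi)\,e_1e_1^{\mathrm T}.\end{aligned}$$

Passing to $Aa$ and $ABA^{\mathrm T}$ replaces $z$, $e_1$ and $I$ by $y$, $Cu$ and $C$. Inserting (5) and (6) into the scalar coefficients gives (2) and (3). ∎

**The Two Signs.** Equation (2) is identical to [4, Eq. (8)]. Equation (3) differs from [4, Eq. (9)] in two places. The latter has $(1-\tau_1)\xi+\mu_1$ where (3) has $(1-\tau_1)\xi-\mu_1$, and $\tau_2/D+\mu_1/\tau_1$ where (3) has $\tau_2/D-\mu_1/\tau_1$. The printed expression minus (3) equals

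$$\frac{2\mu_1}{\tau_1}\big(y_\perp u^{\mathrm T}C+Cu\,y_\perp^{\mathrm T}\big),\qquad y_\perp=y-\xi\,Cu.\tag{7}$$

This matrix maps $u$ to $(2\mu_1/\tau_1)y_\perp$, and $\mu_1>0$. The printed formula therefore holds exactly when $x$ lies on the line $m+\mathbb R\,Cu$. That is always so for $d=1$ and has probability zero for $d\geqslant2$.

The following example confirms the error directly from the definition. Let $d=2$, $m=0$, $C=I$, $v=e_1$ and $\alpha=0$, so that $\mu_1=\sqrt{2/\pi}$ and $\mu_2=1$. The derivatives of $\bar l$ in $m_2$ and $C_{21}$ are $x_2$ and $x_1x_2$, and the other three derivatives are even in $x_2$. Thus $m_2$ and $C_{21}$ form a separate block of $F$, and

$$\begin{pmatrix}\delta m_2\\ \delta C_{21}\end{pmatrix}=\begin{pmatrix}1&\mu_1\\ \mu_1&1\end{pmatrix}^{-1}\begin{pmatrix}x_2\\x_1x_2\end{pmatrix}=\frac{x_2}{1-\mu_1^2}\begin{pmatrix}1-\mu_1x_1\\x_1-\mu_1\end{pmatrix}.$$

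This agrees with (2) and (3). At the feasible point $x=(\mu_1,1)$ it gives $\delta C_{21}=0$, whereas the printed formula gives $2\mu_1/(1-\mu_1^2)$.

## 4 Application to a Constrained Spherical Problem

Let $f(x)=g(\|x\|^2)$ with $g$ strictly increasing. Let $\mathrm X$ be a measurable cone of positive measure with its apex at the origin. This includes the half-space with $\alpha=0$ studied in [4]. Following [1, 4], take the weight

$$W(x)=-\big(\mu_{\mathrm{Leb}}\{x'\in\mathrm X\mid f(x')\leqslant f(x)\}\big)^{2/d},$$

where $\mu_{\mathrm{Leb}}$ is the Lebesgue measure. The next two statements contain Lemma 1 and Theorem 2 of [4].

**Lemma 2.** *In this setting $W(x)=-c\|x\|^2$ for a constant $c>0$ that depends only on $\mathrm X$. Moreover $\overline{\delta m}=-2cCm$ and $\overline{\delta C}=-2cC^2$.*

*Proof.* The first claim follows by scaling. Let $\bar h$ be the direction $(\overline{\delta m},\overline{\delta C})$. Multiplying (4) by $W(x)$ and integrating in $x$ gives

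$$\mathbb E[q(Z)s_{\bar h}(Z)]=\mathbb E[q(Z)W(m+AZ)]$$

for every centered quadratic $q$. The difference $s_{\bar h}(Z)-W(m+AZ)$ is itself a quadratic in $Z$, so it has variance zero and is a constant polynomial. Comparing coefficients gives $a=-2cA^{\mathrm T}m$ and $B=-2cA^{\mathrm T}A$. Hence $Aa=-2cCm$ and $ABA^{\mathrm T}=-2cC^2$. ∎

**Theorem 2.** *In the same setting, run (1) from a symmetric positive definite $C^0$. Let $\lambda_1^t$ be the largest eigenvalue of $-C^{-1/2}\overline{\delta C}C^{-1/2}$ at iteration $t$. If $\eta^t\lambda_1^t<1$ for all $t$, then every $C^t$ is symmetric positive definite. If $\eta^t=\bar\eta/\lambda_1^t$ with $\bar\eta\in(0,1/2]$, then*

$$\mathrm{Cond}(C^t)\to1,\qquad\frac{\|C^{t+1}\|_F}{\|C^t\|_F}\to1-\bar\eta,\qquad\frac{\|m^{t+1}\|}{\|m^t\|}\to1-\bar\eta .$$

*The last limit assumes $m^0\neq0$. Otherwise $m^t=0$ for all $t$.*

*Proof.* We use the eigenvalue argument of [1]. Put $R^t=2cC^t/\lambda_1^t$. By Lemma 2 its largest eigenvalue is $1$, and (1) multiplies both $m^t$ and $C^t$ by $I-\eta^t\lambda_1^tR^t$. This matrix commutes with $C^t$ and is positive definite when $\eta^t\lambda_1^t<1$. The first claim follows by induction.

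Now let $\eta^t\lambda_1^t=\bar\eta\leqslant1/2$. The function $\psi(r)=r(1-\bar\eta r)/(1-\bar\eta)$ is increasing on $[0,1]$ with $\psi(1)=1$, so $R^{t+1}=\psi(R^t)$. Since $\psi(r)>r$ on $(0,1)$, every eigenvalue of $R^t$ converges monotonically to $1$. Hence $\mathrm{Cond}(C^t)\to1$. Both ratios lie between the extreme eigenvalues of $I-\bar\eta R^t$, which tend to $1-\bar\eta$. ∎

Lemma 2 gives a further check on the signs. Change the mean in the example of Section 3 to $m=(0,1)$. The extra term (7) would then add $-4c\mu_1/\tau_1$ to the off-diagonal entry of $\overline{\delta C}$, although both Lemma 2 and [4, Lemma 1] say that this entry is zero. So the spherical analysis in [4] agrees with the corrected formula (3).

## 5 Summary and Discussion

We have derived the natural gradient of the log-likelihood of a nondegenerate Gaussian distribution truncated to a half-space. This proves the main theorem of [4] after two necessary sign corrections. The proof consists of the identity (4) and its evaluation at five kinds of polynomials.

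The half-space entered the proof only through the law of $Z_1$. Hence (2) and (3) also hold for $\mathrm X=\{x\mid\langle x,v\rangle\in S\}$ with any Borel set $S\subseteq\mathbb R$ of positive measure, provided $\mu_k$ is read as $\mathbb E[Z_1^k]$. An interval $S$ gives a two-sided constraint. The choice $S=\mathbb R$ gives $\delta m=y$ and $\delta C=yy^{\mathrm T}-C$, the terms of the rank-$\mu$ update. For several constraints with different normals, Lemma 1 still applies, but the coordinates of $Z$ are in general dependent. We have not derived a closed form for that case.
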